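# Multi-Stage Testing with Cluster Representatives: Near-Optimal Robustness in Doubly Logarithmically Many Stages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Decision-Maker (DM) that must decide which of $M$ clusters of distributions generates its independent samples. A simple approach gives each cluster one representative and selects the most likely one. In a single stage, this can fail for every choice of representatives, even when the cluster centers are $\log M$ radii apart in total variation.

We show that a few stages remove this loss. Each stage of our deterministic strategy is a maximum-likelihood contest among $M$ virtual representatives, and only the winner's index is passed on. For fixed $\alpha>0$, known centers at least $\Delta$ apart, and radii at most $\Delta/(2+\alpha)$, the strategy errs with probability at most $\delta$. It uses $O(\log\log\frac M\Delta)$ stages and $O(\Delta^{-2}(\log M\log\log\frac M\Delta+\log\frac1\delta))$ samples. The ratio 2 cannot be improved. The same bounds hold in Hellinger distance, with a larger absolute ratio. Finally, deterministic strategies need $\Omega(\log\log M)$ stages when scores are bounded and winners are accurate only up to a fixed tolerance. Our strategy matches this bound at fixed separation.

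## I. Introduction

Sequential hypothesis testing is built on accumulated log-likelihoods. Wald [1] compared two of them, Armitage [2] let several compete, and Chernoff [3] allowed the DM to choose the actions that generate the samples. Their common appeal is that the DM keeps one running sum per contestant and declares the leader.

Vershinin, Cohen, and Gurewitz [4] accelerate active testing by clustering hypotheses that look alike under an action. One representative per cluster enters a contest, the losing clusters are discarded, and a new stage begins. The true distribution is now usually absent from the contest, so its representative must win on its behalf. To arrange this, [4] assumes that divergences are comparable to squared Euclidean distances between parameters. The follow-up [5] uses boundary members in scalar exponential families, and mentions virtual representatives as an option. This raises the question of how well contests among representatives can work for arbitrary distributions.

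For two clusters, Huber's robust test [6] gives the answer. For many clusters, the classical methods replace likelihood maximization by pairwise tests. Examples are T-estimators [7] and $\rho$-estimators [8] in Hellinger distance, and minimum-distance estimators [9] in total variation. The latter select a center within essentially three times the best possible distance. This factor is optimal for sample sizes independent of the alphabet [10].

Later work reduces the cost of pairwise testing. Multiplicative-weights and cutting-plane schemes [11], [12] take a number of adaptive steps logarithmic in $M$. Tournaments can run in $O(\log\log M)$ rounds [13], but they read the outcomes of many separate comparisons in each round. Recent algorithms use fewer non-adaptive tests [14] or nearly linear time [15]. To our knowledge, no earlier method attains any constant factor from the winners of $o(\log M)$ likelihood contests with one entrant per cluster.

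In this paper, we show that doubly logarithmically many such contests come arbitrarily close to the robustness of the best pairwise methods in total variation. Our strategy runs a separate search for the value of the correct center's density at every point of the sample space. A single winner answers all of these searches at once. It may mislead some of them, but it cannot mislead too many and still win.

We prove the following for known centers and independent, identically distributed samples.

- For fixed $\alpha>0$, $O(\log\log(M/\varepsilon))$ contests give approximation factor $3+\alpha$ in total variation, with additive error $\varepsilon$. They also give an absolute factor in Hellinger distance. The sample size is within a doubly logarithmic factor of the usual $\varepsilon^{-2}\log(M/\delta)$.
- One contest suffices in total variation if it has $M^{O(\log\log(M/\varepsilon))}$ entrants. With one entrant per cluster, it does not.
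- For fixed accuracy, $\log\log M$ is the optimal order among deterministic strategies with bounded scores and approximate winners.

Our constants are large, and the number of stages grows as $2^{O(1/\alpha)}$. Whether exact maximization allows a bounded number of stages with $M$ entrants remains open.

## II. System Model

### A. Notation

All densities and integrals refer to a fixed $\sigma$-finite measure. We measure total variation by $\|p-q\|_1=\int|p-q|$, and Hellinger distance by $h(p,q)^2=\int(\sqrt p-\sqrt q)^2$. Logarithms are in base 2, except for $\ln$. Inside $O(\cdot)$, iterated logarithms are taken to be at least 1. Constants in $O_\alpha(\cdot)$ depend only on $\alpha$. We set $\operatorname{sgn}0=0$.

### B. Model

Fix an action. The DM knows $M\ge2$ densities $p_1,\dots,p_M$, called *centers*, and draws independent samples from an unknown density $f$. Cluster $i$ is any set of densities within distance $r$ of $p_i$. We assume no parametric form, common support, or bound on likelihood ratios. Let $\bar p=\max_i p_i$, so that $\int\bar p\le M$.

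A *representative* is an unnormalized density $e^{\ell_i}$, where
$$\ell_i(x)=s_i(x)-\beta_i,\qquad |s_i|\le1,\quad \beta_i\in\mathbb R.$$
It need not belong to its cluster. In stage $t$, the DM chooses $\ell_{t,1},\dots,\ell_{t,M}$ as a function of the earlier winners and learns a new winner $v_t$. We consider two kinds of winners.

- A *maximum-likelihood winner* maximizes $\sum_{k=1}^n\ell_{t,i}(X_k)$ over $i$, using $n$ fresh samples. Ties are broken arbitrarily.
- A *$\tau$-winner* is any $v$ with $\mathbb E_f\ell_{t,v}\ge\max_i\mathbb E_f\ell_{t,i}-\tau$. It may be chosen adversarially.

Unlike the stages in [4], ours have fixed length, so near-ties cause no delay.

## III. Sample Acquisition Policy

The strategy has a localization phase and a refinement phase, each with $T$ stages. The first attains a constant approximation factor. The second makes this factor nearly optimal in total variation.

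Set $\kappa=0$ for total variation and $\kappa=1$ for Hellinger distance. Given $\alpha\in(0,1]$ and $\varepsilon,\delta\in(0,\frac12]$, let $J$ be the least positive integer such that
$$\eta\triangleq2^{-2^{J-1}}\le\frac{\varepsilon^2}{240M}.$$
Thus $J=O(\log\log(M/\varepsilon))$. For $\kappa=1$, let $T=72J$. For $\kappa=0$, let
$$B=\lceil10^5/\alpha\rceil,\qquad\gamma=1/B,\qquad L=2^B(J+B),\qquad T=BL.$$
In both cases, $T$ is even and at least $72J$. The sample size per stage is
$$n=\left\lceil10^6\varepsilon^{-2}\left(\ln M+T^{-1}\ln(2/\delta)\right)\right\rceil.$$

Every point $x$ with $\bar p(x)>0$ has its own state, and we usually omit the argument $x$. Where $\bar p(x)=0$, the scores $s_i$, the integrands below, and the outputs are zero.

### A. Localization Phase

A *window* at $x$ is a pair $(z,w)$ with $z\in[0,\bar p]$ and $w>0$. Put $W=3w+\kappa z$, and let $[a]$ be the point of $[z-W,z+W]$ nearest to $a$. Given a window at every point, the representatives are
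$$\ell_i=\frac{[p_i]-z}{W}-\int\frac{[p_i]^2-z^2}{2W}.\tag{1}$$
If $v$ wins, the *answer* at $x$ is $a=p_v(x)$. It is *accepted* if $|a-z|\le2w$.

Each point keeps a stack of nodes $(z,w,k)$, which initially holds the root $(0,\bar p,1)$. An iteration takes two stages. With $(z,w,k)$ on top, it proceeds as follows.

1. Use the window $(z,w)$ and obtain $a$. If $a$ is rejected, pop the node. In that case, repeat the window in the second stage and ignore the answer.
2. Otherwise, use the window $(a,w2^{-k})$ and obtain $a'$. If $a'$ is accepted, push $(a',w2^{-k},2k)$ and call this a *success*. If not, push $(a,w,\lceil k/2\rceil)$ and call this a *failure*.
3. Record the first coordinate of the node that was pushed or popped.

The root accepts every answer, so the stack is never empty. After $T/2$ iterations, $q_1(x)\in[0,\bar p(x)]$ is the lower median of the records.

The backtracking is borrowed from noisy binary search [16], and the doubling of $k$ from unbounded search [17].

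### B. Refinement Phase

We now measure values relative to $q_1$, writing $a_i=p_i-q_1$. Each point keeps a scale $m$, initially $\eta\bar p$, and a level $j$, initially 0.

The $T$ stages form $B$ blocks of length $L$. At the start of each block, the point sets $\bar m=m$ and resets an integer $\nu$ to 0. Its current position is
$$z=\operatorname{sgn}(\nu)\,\frac{\bar m}{T}\left((1+\gamma)^{|\nu|}-1\right).$$
A value $a$ is *far* if $|a|>m2^{2^j}$. It is *active* if it is far or $|a|\le2\bar m$. Let $\sigma(a)=\operatorname{sgn}(a-z)$ for active $a$, and $\sigma(a)=0$ otherwise. The representatives are
$$\ell_i=\sigma(a_i)-\int\big(\sigma(a_i)(q_1+z)+2\gamma|a_i|\big).\tag{2}$$

If $v$ wins, the answer is $a=a_v$, and the point sets $\nu\leftarrow\nu+\sigma(a)$. If $a$ is far, it also sets $m\leftarrow|a|$ and $j\leftarrow j+B$. Otherwise, it sets $j\leftarrow\max\{j-1,0\}$. The position moves away from zero only when $|a|>|z|$. Hence $|z|\le3\bar p$, and the integrals are finite.

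At the end, discard the $4L$ largest and the $4L$ smallest of the $T$ positions used. Let $\hat z$ be the mean of the rest.

The sign scores are Scheffé-type tests [9], and the geometric steps resemble exponentiated gradient [18]. The inactive zone keeps winners from holding up the search by crossing the scales one at a time.

### C. Multi-Staged Algorithm

> **Algorithm 1: Multi-Stage Contest of Representatives**
>
> 1. Run the localization phase to obtain $q_1$.
> 2. If $\kappa=1$, set $q=q_1$. Otherwise, run the refinement phase and set $q=q_1+\hat z$.
> 3. Return the index $\hat\imath$ of a center nearest to $q$ in the chosen distance.

The pointwise states need not be stored. When a sample $x$ arrives, its state can be recomputed from $p_1(x),\dots,p_M(x)$ and the earlier winners. A stage therefore needs $M$ running sums and $M$ integrals of known functions. Step 3 uses no samples.

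## IV. Analysis

We begin with the main results.

**Theorem 1 (Total variation).** *With $\kappa=0$, Algorithm 1 has $O_\alpha(\log\log(M/\varepsilon))$ stages. For every density $f$ and every fixed index $u$, the bound*
$$\|q-p_u\|_1\le(1+\alpha)\|f-p_u\|_1+\varepsilon\tag{3}$$
*holds (i) always, if all winners are $\varepsilon/4$-winners, and (ii) with probability at least $1-\delta$ for maximum-likelihood winners. In case (ii), the total number of samples is*
$$O_\alpha\!\left(\frac{\log M\,\log\log(M/\varepsilon)+\log(1/\delta)}{\varepsilon^2}\right).\tag{4}$$

Taking $p_u$ nearest to $f$, the triangle inequality turns (3) into
$$\|f-p_{\hat\imath}\|_1\le(3+2\alpha)\min_i\|f-p_i\|_1+2\varepsilon.$$
The algorithm does not need to know this minimum.

**Theorem 2 (Hellinger distance).** *With $\kappa=1$ and maximum-likelihood winners, Algorithm 1 obeys the same stage and sample bounds, with absolute constants. For every density $f$ and every fixed $u$, with probability at least $1-\delta$,*
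$$h(q,p_u)\le350\,h(f,p_u)+\varepsilon.$$

The proofs use three lemmas. For the fixed index $u$, define
$$R_t(v)=\mathbb E_{p_u}[\ell_{t,u}-\ell_{t,v}],\qquad G_t(v)=\mathbb E_f[\ell_{t,u}-\ell_{t,v}].$$
Let $\bar R$ be the average of $R_t(v_t)$ over the localization phase. Let $\bar G_1$ and $\bar G_2$ be the averages of $G_t(v_t)$ over the two phases. The first two lemmas hold for every sequence of winners and are proved in the Appendix.

**Lemma 1.** *Let $D=\|q_1-p_u\|_1$ if $\kappa=0$, and $D=h(q_1,p_u)^2$ if $\kappa=1$. Then*
$$D\le2880\bar R+120\eta M.$$
*If $\kappa=1$, we also have $\int(s_{t,v}-s_{t,u})^2p_u\le4R_t(v)$ for all $t$ and $v$.*

**Lemma 2.** *For $\kappa=0$,*
$$(1-8\gamma)\|q-p_u\|_1\le(1+3\gamma)\|f-p_u\|_1+5\gamma\|q_1-p_u\|_1+\eta M+\bar G_2.$$

**Lemma 3.** *Fix $\lambda\in(0,\frac12]$ and one phase with maximum-likelihood winners. Let $V_t(v)=\mathbb E_f(s_{t,v}-s_{t,u})^2$. With probability at least $1-\delta/2$,*
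$$\frac1T\sum_t\big(G_t(v_t)-\lambda V_t(v_t)\big)\le\frac{\varepsilon^2}{10^6\lambda}.$$

*Proof.* Put $\psi_t(v)=\lambda G_t(v)-\lambda^2V_t(v)$. Apply $e^y\le1+y+y^2$, valid for $|y|\le1$, to $y=\lambda(s_{t,v}-s_{t,u})$. This gives $\mathbb E_fe^{\lambda(\ell_{t,v}-\ell_{t,u})}\le e^{-\psi_t(v)}$.

The winner's accumulated score is at least that of $u$, so
$$e^{n\psi_t(v_t)}\le\sum_v\exp\Big(n\psi_t(v)+\lambda\sum_{k=1}^n(\ell_{t,v}-\ell_{t,u})(X_k)\Big).$$
Given the past, the right side has mean at most $M$. Hence $\mathbb E\exp(n\sum_t\psi_t(v_t))\le M^T$. Markov's inequality and the choice of $n$ finish the proof. ∎

*Proof of Theorem 1.* In case (i), $\bar G_1,\bar G_2\le\varepsilon/4$ by definition. In case (ii), the same holds with probability at least $1-\delta$, by Lemma 3 with $\lambda=\varepsilon/32$ and $V_t\le4$.

Let $d=\|f-p_u\|_1$. Since $|s_{t,v}-s_{t,u}|\le2$, we have $\bar R\le\bar G_1+2d$. As $\eta M\le\varepsilon/240$, Lemma 1 gives
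$$\|q_1-p_u\|_1\le5760d+721\varepsilon.$$
Lemma 2 and $\gamma\le10^{-5}\alpha$ then give
$$(1-8\gamma)\|q-p_u\|_1\le(1+28803\gamma)d+\varepsilon/2,$$
which implies (3). There are $2T=O_\alpha(J)$ stages and $2Tn$ samples, which gives (4). ∎

*Proof of Theorem 2.* Let $d=h(f,p_u)^2$, $\omega=s_{t,v}-s_{t,u}$, and $R=R_t(v)$. Write
$$f-p_u=(\sqrt f-\sqrt{p_u})^2+2\sqrt{p_u}(\sqrt f-\sqrt{p_u}).$$
The Cauchy–Schwarz inequality and Lemma 1 give
$$G_t(v)=R-\int\omega(f-p_u)\ge R-2d-4\sqrt{dR}\ge R/2-10d.$$
Since $f\le2p_u+2(\sqrt f-\sqrt{p_u})^2$, we also have $V_t(v)\le8R+8d$.

Lemma 3 with $\lambda=1/32$ now yields $\bar R\le41d+128\cdot10^{-6}\varepsilon^2$ with the required probability. By Lemma 1, $h(q,p_u)^2\le118080\,d+\varepsilon^2$. ∎

**Corollary 1 (Cluster identification).** *Suppose that the centers are pairwise at least $\Delta$ apart and that $f$ is within $r$ of one of them. Assume $r\le\Delta/(2+\alpha)$ in total variation, or $r\le\Delta/1000$ in Hellinger distance. Then the DM can find the correct cluster with probability at least $1-\delta$, using $O_\alpha(\log\log(M/\Delta))$ stages and the number of samples in (4) with $\Delta$ in place of $\varepsilon$.*

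*Proof.* Apply Theorem 1 with parameters $\alpha/4$ and $\varepsilon=\alpha\Delta/16$, or Theorem 2 with $\varepsilon=\Delta/8$. In either case, $q$ is at distance less than $\Delta/2$ from the correct center. ∎

The ratio 2 is necessary for any method, because total-variation balls of radius $\Delta/2$ can intersect.

Corollary 1 can replace the contest in the active elimination algorithm of [4], whenever each selected action yields at least two clusters meeting its condition. With $H$ hypotheses, there are at most $H-1$ eliminations. Running each at error level $\delta/H$ gives total error at most $\delta$, without the Euclidean assumption of [4].

Stages can also be traded for representatives.

**Corollary 2 (A single large contest).** *In total variation, the guarantee of Theorem 1(ii), including (4), is attained by one maximum-likelihood contest among $M^{O_\alpha(\log\log(M/\varepsilon))}$ representatives, each labeled in advance with an output.*

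*Proof.* For each sequence $\underline v=(v_1,\dots,v_{2T})$, enter the representative $\sum_t\zeta^t\ell_{t,v_t}$. Here $\ell_{t,\cdot}$ is computed from $v_1,\dots,v_{t-1}$. Label it with the output of Algorithm 1 on $\underline v$.

Let $A$ bound the absolute values of all the stage representatives, of which there are at most $2M^{2T}$. Choose $\zeta\in(0,\frac12]$ with $4A\zeta\le\varepsilon/8$. Changing $v_t$ changes the later terms by at most $4A\zeta^{t+1}$. Thus, in a winning sequence, each $v_t$ has empirical mean within $\varepsilon/8$ of the largest in its stage.

By Hoeffding's inequality and a union bound, the sample size in (4) puts all empirical means within $\varepsilon/16$ of their expectations, with probability at least $1-\delta$. Every $v_t$ is then an $\varepsilon/4$-winner, and Theorem 1(i) applies. ∎

## V. Converse Results

We first show that the number of stages in Theorem 1(i) has the optimal order for fixed $\alpha$ and fixed $\varepsilon<\frac12$.

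**Theorem 3.** *Let $\tau\in(0,1)$, $b=\lceil8/\tau\rceil+2$, and $M=2^{N+1}-1$. There are $M$ centers, pairwise at least 1 apart in $\|\cdot\|_1$, with the following property. Suppose that a deterministic strategy uses at most $S$ stages and identifies $f\in\{p_1,\dots,p_M\}$ for every choice of $\tau$-winners. Then $S>\log N/\log b$. This holds even if a stage may have any finite number of representatives with $|s_i|\le1$.*

*Proof.* Take the uniform densities on the dyadic subintervals of $[0,1)$ of depth at most $N$. They form a binary tree. A *descent* moves repeatedly to a uniformly random child. The expectation of any fixed score is a martingale along a descent.

Suppose that $b^S\le N$. After $t$ stages, we maintain a subtree $\mathcal T$ with two properties:

- All winners so far are $\tau$-winners under every node of $\mathcal T$.
- A descent from its root stays in $\mathcal T$ for $b^{S-t}$ steps with probability at least $\frac12$.

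Initially, $\mathcal T$ is the whole tree. For the next stage, let $\Phi(I)=\max_i\mathbb E_I\ell_i$, where $\mathbb E_I$ is expectation under the uniform density on $I$. This is a submartingale along a descent, and any two of its values differ by at most 2.

Split the descent into $b$ segments of length $K=b^{S-t-1}$. For a segment starting at $I\in\mathcal T$, let $U(I)\ge0$ be the expected increase of $\Phi$. Let $Q(I)$ be the probability of leaving $\mathcal T$ during the segment.

Summed over the segments that start in $\mathcal T$, the quantity $U/\tau+Q$ has mean at most $2/\tau+\frac12$. The expected number of these segments is at least $b/2$. Hence some starting node $I\in\mathcal T$ satisfies
$$U(I)/\tau+Q(I)\le(4/\tau+1)/b\le\tfrac12.$$

Return a representative $v$ that attains $\Phi(I)$. Along a descent from $I$, the deficit $\Phi(I')-\mathbb E_{I'}\ell_v$ is a nonnegative submartingale. It starts at zero and has mean $U(I)$ after $K$ steps. By Doob's inequality, it exceeds $\tau$ during these steps with probability at most $U(I)/\tau$. The nodes reached from $I$ without leaving $\mathcal T$ or exceeding $\tau$ form the next subtree.

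After $S$ stages, the subtree contains a node and one of its children. Both are consistent with all the winners, so the strategy errs on one of them. ∎

Next, one stage with one representative per cluster cannot attain a constant ratio, even with exact maximization and unrestricted scores. The example uses the potentials of electrical flows on the hypercube; see [19] for background.

**Proposition 1.** *For $M=2^N$, there are $M$ finite clusters with $\Delta\ge r\log M$ in total variation that have the following property. For any real-valued functions $\ell_1,\dots,\ell_M$, there is a cluster member under which the probability that its own representative is the unique leader has upper limit at most $\frac12$ as $n\to\infty$.*

*Proof.* Index the clusters by $u\in\{\pm1\}^N$, and let $u^l$ be $u$ with coordinate $l$ flipped. The alphabet consists of pairs $(k,x)\in\{1,\dots,N\}\times\{\pm1\}^N$. With $\chi_S(x)=\prod_{l\in S}x_l$, define
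$$y_u(k,x)=\frac1{N2^N}\sum_{S\ni k}\frac{\chi_S(u)\chi_S(x)}{|S|},\qquad \xi_{u,l}=\frac{\mathbf 1_{(l,u^l)}-\mathbf 1_{(l,u)}}{2N}.$$
Both functions sum to zero and are bounded by $1/(2N)$ in absolute value. Let $c=2^{-N-1}$. Cluster $u$ has center $p_u=(N2^N)^{-1}+cy_u$ and members $f_{u,l}=p_u+c\,\xi_{u,l}$, so $r=c/N$.

For $u\ne v$ and each $k$, some $S\ni k$ with $|S|\le2$ has $\chi_S(u)\ne\chi_S(v)$. Testing against $\chi_S$ gives $\sum_x|y_u(k,x)-y_v(k,x)|\ge1/N$. Thus $\Delta\ge c=Nr$.

Character orthogonality gives
$$\sum_l(y_u-y_{u^l})(k,x)=\frac{\mathbf 1\{x=u\}-\mathbf 1\{x=u^k\}}N.$$
It follows that $\sum_lf_{u,l}=\sum_lf_{u^l,l}$ for every $u$. Consequently,
$$\sum_{u,l}\mathbb E_{f_{u,l}}[\ell_u-\ell_{u^l}]=0,$$
so some term is nonpositive. For that member, the claim follows from the law of large numbers or the central limit theorem. It is immediate if $\ell_u=\ell_{u^l}$. ∎

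## Appendix: Miscellaneous Proofs

### A. Proof of Lemma 1

Fix $x$ with $\bar p(x)>0$, and write $p=p_u(x)$.

**The cost of an answer.** For a window $(z,w)$ and an answer $a$, let $\Lambda=|[a]-[p]|$ and define
$$\rho=\frac{(p-[a])^2-(p-[p])^2}{2W}=\frac{\Lambda^2+2\Lambda|p-[p]|}{2W}\ge0.\tag{5}$$
By (1), $R_t(v)=\int\rho$ when $a=p_v$.

If $\kappa=1$, then $z\le W$, and so $p\le2W+|p-[p]|$. Together with $\Lambda\le2W$, this gives $p\Lambda^2/W^2\le4\rho$. Integrating proves the second claim of the lemma.

Let $\rho_t$ be the cost of the actual answer in stage $t$, and set
$$\theta=\frac{24}T\sum_t\rho_t+\eta\bar p,\qquad e=30\theta+\sqrt{6\kappa\theta p}.$$
An answer of cost at most $\theta$ has two properties.

- **(P1)** If $|p-z|\le w$ and $w\ge e$, it is accepted.
- **(P2)** If it is accepted, then $|a-p|\le\max\{\sqrt{ew},e\}$.

For (P1), a rejection would give $\Lambda>w$, while $W\le4w+\kappa p$. Then (5) gives $w^2<8\theta w+2\kappa\theta p$. Hence $w<8\theta+\sqrt{2\kappa\theta p}\le e$, a contradiction.

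For (P2), let $y=|a-p|$. Since $[a]=a$, (5) gives $\rho\ge\Lambda y/(2W)$. If $[p]\ne p$, then $\Lambda\ge W-2w\ge W/3$, so $y\le6\theta$. Otherwise $\Lambda=y$. Since $z\le p+y+2w$, we then have
$$y^2\le2\theta W\le10\theta w+2\theta y+2\kappa\theta p.$$
Thus $y\le\max\{\sqrt{30\theta w},\,6\theta,\,\sqrt{6\kappa\theta p}\}$, which proves (P2).

**Inaccurate records.** Call an iteration *good* if both of its answers cost at most $\theta$, and *bad* otherwise. By the definition of $\theta$, the number $N_b$ of bad iterations is less than $T/24$.

Call a node *wide* if $w\ge4e$. Call a record *inaccurate* if it is more than $2e$ from $p$.

By (P2), a node $(z,w,k)$ pushed in a good iteration satisfies $|z-p|\le\max\{\sqrt{ew},e\}$. If it is not wide, its records are accurate. If it is wide, then $|z-p|\le w$, so by (P1) only a bad iteration can pop it.

Each node is recorded at most twice, and each bad iteration pushes or pops one node. The number of inaccurate records is therefore at most $2N_b+N_w$. Here $N_w$ counts the wide nodes that were pushed in good iterations and remain on the final stack.

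**The final stack.** Widths do not increase up the stack, so the wide nodes form an initial segment. Along this segment, let $g=\log(w/e)$. Then $2\le g\le2^{J-1}$. A success from exponent $k$ lowers $g$ by $k$, and a failure leaves $g$ unchanged. All exponents in the segment are thus powers of two, at most $2^J$.

Consider a good failure from exponent $k$ in this segment. Its first answer is within $\sqrt{ew}$ of $p$. If $k\le g/2$, then $w2^{-k}\ge\sqrt{ew}\ge e$, and (P1) would force a success. Hence $g<2k$, and in particular $k\ge2$.

After this failure, returning to exponent $k$ requires a success from $k/2$, which lowers $g$ by $k/2$. This can happen at most three times. Each exponent thus has at most four good failures, and the segment has at most $4J$ in total.

The segment also has at most $N_b$ bad failures. A success raises $\log k$ by one, and a failure lowers it by at most one. Successes therefore outnumber failures by at most $J$. Consequently,
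$$N_w\le4J+(4J+N_b+J)=9J+N_b.$$

**Conclusion.** There are at most $9J+3N_b<T/4$ inaccurate records among the $T/2$ records. Their median therefore satisfies
$$|q_1-p|\le2e\le\max\{120\theta,\,4\sqrt{6\kappa\theta p}\}.$$
For $\kappa=0$, this is at most $120\theta$. For $\kappa=1$, use $(\sqrt{q_1}-\sqrt p)^2\le|q_1-p|$ and, when $p>0$, also $(\sqrt{q_1}-\sqrt p)^2\le(q_1-p)^2/p$. These give $(\sqrt{q_1}-\sqrt p)^2\le120\theta$. Finally, $\int\theta\le24\bar R+\eta M$. ∎

### B. Proof of Lemma 2

Fix $x$ with $\bar p(x)>0$. Write $p=p_u-q_1$ and $\varphi=f-q_1$. In stage $t$, denote the answer by $a^{(t)}$, the position by $z_t$, and the sign function by $\sigma_t$. By (2),
$$\mathbb E_f\ell_{t,i}=\int\pi_t(a_i),\qquad\text{where}\quad\pi_t(a)=\sigma_t(a)(\varphi-z_t)-2\gamma|a|.$$

**Far answers are rare.** We always have $m\ge\eta\bar p$ and $|a^{(t)}|\le\bar p$. A far answer therefore requires $j<J$, so $j\le J+B$ throughout. Each far answer raises $j$ by $B$, and every other answer lowers it by at most one. Hence there are at most $(T+J+B)/B\le2L$ far answers.

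**The winners gain little.** Within a block, $\sum_t\sigma_t(a^{(t)})$ is the final value of $\nu$. An answer that is not far can increase $|\nu|$ only when $|z_t|<2\bar m$. This implies $|\nu|<B\log(2T+1)$, because $(1+\gamma)^B\ge2$. Summing over the blocks gives
$$\Big|\sum_t\sigma_t(a^{(t)})\Big|\le B\big(B\log(2T+1)+1\big)+2L\le3L,$$
where the last step uses $L\ge2^B$ and $B\ge10^5$.

Next consider $-\sum_t\sigma_t(a^{(t)})z_t$. An outward step from magnitude $y$ contributes $-y$ and has $|a^{(t)}|>y$. The reverse step contributes $(1+\gamma)y+\gamma\bar m/T$.

Each block starts at zero, so every inward step can be matched to a distinct earlier outward step over the same edge. Since $\bar m\le\eta\bar p+\sum_t|a^{(t)}|$ in every block,
$$-\sum_t\sigma_t(a^{(t)})z_t\le2\gamma\sum_t|a^{(t)}|+\gamma\eta\bar p.$$
Combining the last two bounds gives
$$\sum_t\pi_t(a^{(t)})\le3L|\varphi|+\gamma\eta\bar p.\tag{6}$$

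**The value $p$ is usually active.** If $p$ is inactive, then either $2\bar m<|p|\le2m$ or $2m<|p|\le m2^{2^j}$. Since $m$ never decreases, the first case occurs in at most one block.

In the second case, $j\ge1$ and $1<\log(|p|/m)\le2^j$. A far answer now makes $m>|p|$, after which this case never recurs. Any other answer lowers the level to $j-1$. Returning to level $j$ then requires a far answer at a level of at least $j-B$, which lowers $\log(|p|/m)$ by more than $2^{j-B}$.

The second case therefore occurs at most $2^B$ times per level, and at most $2^B(J+B)=L$ times in all. Thus $p$ is inactive in at most $2L$ stages.

Let $\mathcal A$ be the set of stages in which $p$ is active. For $t\in\mathcal A$, we have $\sigma_t(p)(\varphi-z_t)\ge|p-z_t|-|\varphi-p|$. Hence
$$\sum_t\pi_t(p)\ge\sum_{t\in\mathcal A}|p-z_t|-T|\varphi-p|-2L|p|.\tag{7}$$

**Trimming.** Each of the two discarded groups contains at least $2L$ stages of $\mathcal A$. Every retained stage outside $\mathcal A$ can therefore be matched to a distinct discarded stage in $\mathcal A$ whose position is at least as far from $p$. It follows that
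$$(T-8L)|\hat z-p|\le\sum_{t\in\mathcal A}|p-z_t|.$$
Combining this with (6) and (7), and dividing by $T=L/\gamma$, gives
$$(1-8\gamma)|\hat z-p|\le|\varphi-p|+2\gamma|p|+3\gamma|\varphi|+\eta\bar p+\frac1T\sum_t\big(\pi_t(p)-\pi_t(a^{(t)})\big).$$
The last term integrates to $\bar G_2$. Using $|\varphi|\le|\varphi-p|+|p|$ and integrating proves the lemma. ∎
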